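\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\tv}{D_{\operatorname{TV}}}
\newcommand{\one}{\mathbf 1}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{\textbf{The sharp price of clipping the numeraire\\ in Huber-robust tests of composite nulls}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a testing problem has a least favourable distribution (LFD) pair, clipping one likelihood ratio gives the log-optimal robust e-value at every contamination level $\epsilon$. Saha and Ramdas proposed clipping the numeraire e-variable when there is no such pair, and left optimality at fixed $\epsilon$ open. We determine how well this approach can do. Take any composite null and any simple alternative with a finite optimal growth rate, and let $\Delta$ be the amount by which Huber or total variation contamination lowers that rate. For $\epsilon\le1/4$, an explicit nondecreasing function of the numeraire comes within $\gamma(\Delta)+\frac\epsilon2\log\frac1\epsilon+7\epsilon$ of the optimal robust rate. Here $\gamma$ is an explicit concave function with $\gamma(\Delta)\le\min\{(\kappa-1)\Delta,1/e\}$, and $\kappa=1.5422\ldots$. Examples on seven points match this bound: over problems with $\Delta\le\delta$, the worst-case shortfall is $(1+o(1))(\gamma(\delta)+\frac\epsilon2\log\frac1\epsilon)$ as $\epsilon\to0$, uniformly in $\delta\ge6\epsilon$. No other statistic improves the constant $\kappa$. In one fixed problem, along a sequence $\epsilon\to0$, the nondecreasing transformations of any statistic not depending on $\epsilon$ lose at least $(\kappa-o(1))\Delta$ of the uncontaminated rate. For worst-case growth over a composite alternative, an example shows that no guarantee of this kind is possible.
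\end{abstract}

\section{Introduction}

A test designed for an idealized model can be ruined by a small fraction of corrupted observations. The classical remedy keeps the statistic that is optimal for clean data and limits the influence of each observation on it. This is convenient, because the difficult optimization is done once and does not involve the contamination level. This paper measures what the convenience costs when the hypotheses are composite.

Let $\mathcal M$ be the set of probability distributions on a measurable space $\Omega$, and let $\cP_0,\cP_1\subset\mathcal M$ be a nonempty null and alternative. Their robust versions are $\cP_j^\epsilon=\bigcup_{P\in\cP_j}B(P,\epsilon)$, where
\begin{align}
B(P,\epsilon)&=\{(1-\epsilon)P+\epsilon H:H\in\mathcal M\},\quad\text{or}\label{eq:huber}\\
B(P,\epsilon)&=\{Q\in\mathcal M:\tv(P,Q)\le\epsilon\}.\label{eq:tv}
\end{align}
All our results hold for both models. Logarithms are natural.

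\subsection{Huber's clipping and the robust numeraire}

For two simple hypotheses, Huber \cite{huber} showed that the minimax robust test clips the likelihood ratio to an interval $[c',c'']$. Only the endpoints depend on $\epsilon$. Saha and Ramdas \cite{SR} extended this to composite hypotheses with an LFD pair, and proved that the clipped likelihood ratio of that pair is the log-optimal robust e-variable.

For a composite null and a simple alternative without an LFD pair, they replace the likelihood ratio by the numeraire $L$, which is the log-optimal e-variable for clean data. They solve Huber's equations for $c',c''$ with the reverse information projection (RIPr) in the role of the null, and use
\begin{equation}\label{eq:SR}
\frac{\bar L}{\sup_{P\in\cP_0}\E_P\bar L+(c''-c')\epsilon},\qquad\bar L=\max\{c',\min\{c'',L\}\}.
\end{equation}
Assuming that the RIPr attains the supremum in \eqref{eq:SR}, they show that the growth rate tends to the uncontaminated optimum as $\epsilon\to0$. They leave the optimality of tractable procedures at fixed $\epsilon$ as an open problem.

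We ask how close to optimal a transformation of $L$ can be at fixed $\epsilon$, and whether transforming some other statistic can do better.

\subsection{Background on e-values, growth rates and the numeraire}

An \emph{e-variable} for a class of distributions is a measurable $f\ge0$ whose mean is at most one under each member. We call $f$ \emph{$\epsilon$-robust} if it is an e-variable for $\cP_0^\epsilon$. Then $\prod_{i\le n}f(X_i)$ is a nonnegative supermartingale whenever the conditional law of each $X_i$ given the past lies in $\cP_0^\epsilon$. This is the adaptive contamination model of \cite{SR}. By Ville's inequality \cite{ville}, rejecting when the product reaches $1/\alpha$ is a level-$\alpha$ sequential test.

The \emph{growth rate} of $f$ and the \emph{optimal robust growth rate} are
\[
r_\epsilon(f)=\inf_{Q\in\cP_1^\epsilon}\E_Q\log f,\qquad r^*_\epsilon=\sup\{r_\epsilon(f):f\text{ is $\epsilon$-robust}\}.
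\]
This is the worst-case growth (GROW) criterion of \cite{GHK}, which is also used in \cite{SR}. We write
\[
K=r_0^*,\qquad\Delta_\epsilon=K-r_\epsilon^*.
\]
Thus $\Delta_\epsilon$ is the loss of growth that no robust e-variable can avoid.

\begin{definition}
For a statistic $T:\Omega\to[-\infty,\infty]$, let $r^T_\epsilon$ be the supremum of $r_\epsilon(f)$ over $\epsilon$-robust e-variables $f=g(T)$ with $g$ nondecreasing. We call $T$ \emph{asymptotically optimal} if $r_\epsilon^T\to K$ as $\epsilon\downarrow0$.
\end{definition}

The function $g$ may depend on $\epsilon$ and on both hypotheses, so every choice of thresholds and normalization is covered. Note that $0\le r_\epsilon^T\le r_\epsilon^*\le K$, and that $r^T_\epsilon$ is nonincreasing in $\epsilon$.

We use the following theorem of Larsson, Ramdas and Ruf \cite{LRR}. For any $\cP_0$ and any simple alternative $P_1$, there is a $P_1$-almost surely positive and unique e-variable $L$ for $\cP_0$, the \emph{numeraire}, such that
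\begin{equation}\label{eq:num}
\E_{P_1}[f/L]\le1\quad\text{for every e-variable $f$ for }\cP_0.
\end{equation}
By Jensen's inequality, $K=\E_{P_1}\log L$. If $K<\infty$, then $\log L$ is $P_1$-integrable, because $\E_{P_1}[1/L]\le1$.

We also use three elementary facts, valid for $\epsilon>0$ and $f\ge0$:
\begin{align}
&f\text{ is $\epsilon$-robust}\ \Longrightarrow\ (1-\epsilon)\sup_{P\in\cP_0}\E_Pf+\epsilon\sup f\le1,\label{eq:nec}\\
&\sup_{P\in\cP_0}\E_Pf+\epsilon\sup f\le1\ \Longrightarrow\ f\text{ is $\epsilon$-robust},\label{eq:suf}\\
&r_\epsilon(f)\ge\inf_{Q\in\cP_1}\E_Q\log f-\epsilon\log\frac{\sup f}{\inf f}\qquad\text{if }0<\inf f\le\sup f<\infty.\label{eq:osc}
\end{align}
The first follows by contaminating with point masses. The other two hold because distributions at total variation distance at most $\epsilon$ give a bounded function means that differ by at most $\epsilon$ times its oscillation.

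\subsection{Related work}

The classical theory of LFD pairs is due to Huber \cite{huber} and Huber and Strassen \cite{HS}. Log-optimal e-variables for composite nulls were developed in \cite{GHK,LRR}, and general duality for the GROW criterion is studied in \cite{RLRR}. Applied to $\cP_0^\epsilon$ and $\cP_1^\epsilon$, duality poses a new projection problem for each $\epsilon$. Our concern is what can be achieved from the solution at $\epsilon=0$.

The closest work is \cite{SR} and its sequel \cite{SRcon}. The sequel shows, for problems with an LFD pair, that constraints such as boundedness can be imposed optimally by transforming the unconstrained optimal e-variable. That exact optimality may fail without such a pair is to be expected; see \cite{gul} for a related separation. Our contribution is the sharp size of the failure under contamination. In a different direction, \cite{SRbey} gives instance-optimal sequential tests for a total variation ball around one distribution on a finite alphabet, so the null there is simple before contamination.

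The operations in our procedure are familiar. Truncation with a total variation correction appears in \cite{WR,SR}. Mixing an e-variable with the constant one is standard in testing by betting, and is combined with truncation in \cite{forre} to bound type-II errors. To our knowledge, the tuning, the comparison with $r_\epsilon^*$ for arbitrary nulls, and the lower bounds below are new.

\subsection{Contributions}

The answer is expressed through one function. Put $\gamma(0)=0$ and, for $\delta>0$,
\begin{equation}\label{eq:gamma}
\gamma(\delta)=\max_{0<p<1}\phi(\delta,p),\qquad\phi(\delta,p)=p\log\bigl(1-e^{-\delta/p}\bigr)-(1-p)\log(1-p).
\end{equation}
Let $\theta=0.5422\ldots$ be the positive root of
\begin{equation}\label{eq:theta}
\log(1+\theta)+\theta\log(1+1/\theta)=1,
\end{equation}
and let $\kappa=1+\theta$. The function $\gamma$ has slope $\theta$ at zero and increases to $1/e$.

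First, for any null, any simple alternative with $K<\infty$ and any $\epsilon\le1/4$, we give a nondecreasing function of $L$ whose growth rate is within $\gamma(\Delta_\epsilon)+\frac\epsilon2\log\frac1\epsilon+7\epsilon$ of $r_\epsilon^*$ (Theorem~\ref{thm:upper}). Up to $O(\epsilon\log\frac1\epsilon)$, it therefore loses at most $\kappa$ times the unavoidable loss, and it is at most $1/e$ below the optimum. Unlike \eqref{eq:SR}, it requires no supremum over the null once $L$ is known. It also recovers the rate $K$ without the additional assumption of \cite{SR}, in whose absence \eqref{eq:SR} can have negative growth (Remark~\ref{rem:SR}).

Second, both $\gamma$ and the coefficient $\frac12$ are sharp in the worst case (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). The lower bound applies to any function of the numeraire values $L(X_1),\dots,L(X_n)$. A variant applies to the nondecreasing transformations of any asymptotically optimal statistic. The factor $\kappa$ is also necessary in a single fixed problem, along a sequence $\epsilon\to0$, for every statistic (Theorem~\ref{thm:fixed}).

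Third, the restriction to simple alternatives cannot be dropped. There is a problem with a simple null and a composite alternative in which $r_\epsilon^*\to K$, but no statistic is asymptotically optimal (Theorem~\ref{thm:alt}).

\subsection{Paper outline}

Section~\ref{sec:upper} constructs the robust e-variable and bounds its shortfall. Section~\ref{sec:lower} proves the matching lower bounds. Section~\ref{sec:alt} treats composite alternatives, and Section~\ref{sec:conc} concludes. The calculus facts about $\gamma$ are proved in Appendix~\ref{app}.

\section{A transformed numeraire is nearly log-optimal for every composite null}\label{sec:upper}

In this section $\cP_0$ is arbitrary, $\cP_1=\{P_1\}$ and $K<\infty$. We need the following properties of $\gamma$.

\begin{lemma}\label{lem:gamma}
The function $\gamma$ is concave, nondecreasing and subadditive on $[0,\infty)$, and $0<\gamma(\delta)\le\min\{\theta\delta,1/e\}$ for $\delta>0$. Moreover, $\gamma(\delta)/\delta\to\theta$ as $\delta\to0$, and $\gamma(\delta)\to1/e$ as $\delta\to\infty$. The maximum in \eqref{eq:gamma} is attained at a point $p$ with $\gamma(\delta)\le p<\delta/\log2$.
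\end{lemma}

\subsection{Capping and shrinking the numeraire}

Fix $\epsilon\in(0,1/4]$. For $p\in(0,1)$ and $\lambda\in(0,1]$, define
\begin{equation}\label{eq:F}
C_p=\min\{(1-p)L,\ p/\epsilon\},\qquad F_{p,\lambda}=\lambda+(1-\lambda)C_p.
\end{equation}
By \eqref{eq:suf}, $C_p$ is $\epsilon$-robust, and hence so is $F_{p,\lambda}$. This holds for all parameter values, so errors in computing them do not affect the type-I error.

To choose the parameters, define a distribution $\tilde P$ as follows. In model \eqref{eq:huber}, let $\tilde P=P_1$. In model \eqref{eq:tv}, remove from $P_1$ the mass $\epsilon$ on which $L$ is largest, and renormalize. That is, let $d\tilde P/dP_1=w/(1-\epsilon)$, where $w=\one\{L<z\}+v\one\{L=z\}$, with $z$ and $v\in[0,1]$ chosen so that $\E_{P_1}w=1-\epsilon$. Write $\tilde\E$ for expectation under $\tilde P$. In both models,
\begin{equation}\label{eq:tilde}
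(1-\epsilon)\tilde P\le P_1,\qquad\tilde\E\log L\le K.
\end{equation}

Choose $p\in(0,1)$ so that
\begin{equation}\label{eq:p}
\tilde P\Bigl(\epsilon L>\frac p{1-p}\Bigr)\le p\le\tilde P\Bigl(\epsilon L\ge\frac p{1-p}\Bigr).
\end{equation}
Since $0<L<\infty$ almost surely, the smallest $p$ satisfying the first inequality satisfies both. Then let $\lambda^*$ maximize the concave function
\begin{equation}\label{eq:j}
J(\lambda)=(1-\epsilon)\tilde\E\log F_{p,\lambda}+\epsilon\log\lambda,\qquad0<\lambda\le1,
\end{equation}
which is continuous and tends to $-\infty$ at zero. Our e-variable is $F_\epsilon=F_{p,\lambda^*}$. Both parameters solve one-dimensional problems involving only $\epsilon$ and the law of $L$ under $P_1$.

\subsection{Growth rate analysis}

\begin{theorem}\label{thm:upper}
Let $\cP_0$ be any null and $P_1$ a simple alternative with $K<\infty$. For $0<\epsilon\le1/4$, the e-variable $F_\epsilon$ is $\epsilon$-robust and
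\[
r_\epsilon^*-r_\epsilon(F_\epsilon)\le\gamma(\Delta_\epsilon)+\frac\epsilon2\log\frac1\epsilon+7\epsilon.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to $\tilde P$.} For every $\omega$, the distribution $(1-\epsilon)\tilde P+\epsilon\delta_\omega$ lies in $B(P_1,\epsilon)$. Hence every $\epsilon$-robust $f$ satisfies
\begin{equation}\label{eq:rup}
r_\epsilon(f)\le(1-\epsilon)\tilde\E\log f+\epsilon\log\inf f,\qquad\inf f\le1.
\end{equation}
Conversely, let $Q\in B(P_1,\epsilon)$ and let $U$ be an upper level set of $L$. Then $Q(U)\ge(1-\epsilon)\tilde P(U)$; in model \eqref{eq:tv} this is because the right side equals $(P_1(U)-\epsilon)_+$. Integrating over the level sets of $\log(F_{p,\lambda}/\lambda)\ge0$ gives $r_\epsilon(F_{p,\lambda})\ge J(\lambda)$. Therefore
\begin{equation}\label{eq:rlow}
r_\epsilon(F_\epsilon)\ge J(\lambda)\quad\text{for all }\lambda\in(0,1].
\end{equation}

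\emph{Step 2: a linear constraint on all robust e-variables.} Adjoin an independent uniform variable to $(\Omega,\tilde P)$. By \eqref{eq:p}, there is an event $A$ of probability $p$ such that $\epsilon L\ge p/(1-p)$ on $A$ and $\epsilon L\le p/(1-p)$ off $A$. Put
\[
V=\frac1L+\frac\epsilon p\one_A,\qquad Y=\frac{\epsilon L}p.
\]
Off $A$ we have $C_pV=1-p$. On $A$ we have $C_pV=1+1/Y$ and $Y\ge1$, so $V\le2\epsilon/p$. In particular, $\tilde\E[V\one_A]\le2\epsilon$.

Let $h$ be $\epsilon$-robust with $\inf h>0$, and put $s=\sup_{P\in\cP_0}\E_Ph\in(0,1]$. Applying \eqref{eq:num} to $h/s$ and using \eqref{eq:tilde} and \eqref{eq:nec}, we get
\[
(1-\epsilon)\tilde\E[hV]\le s+\epsilon\sup h\le1+\epsilon s\le1+\epsilon.
\]
Thus
\begin{equation}\label{eq:dual}
(1-\epsilon)\tilde\E[hV-1]\le2\epsilon.
\end{equation}

\emph{Step 3: the unavoidable loss.} Let $\beta=\tilde\E\log(LV)=\tilde\E[\log(1+Y)\one_A]\in(0,\infty)$. By \eqref{eq:rup}, only robust $f$ with $\inf f>0$ matter for $r_\epsilon^*$. For these, \eqref{eq:rup}, \eqref{eq:dual} and \eqref{eq:tilde} give
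\[
r_\epsilon(f)\le(1-\epsilon)\tilde\E[fV-1-\log V]\le2\epsilon+K-(1-\epsilon)\beta.
\]
So $(1-\epsilon)\beta\le\Delta_\epsilon+2\epsilon$. Next, $-\log(1+1/Y)=\log(1-e^{-W})$ with $W=\log(1+Y)$, and this is a concave function of $W$. Jensen's inequality, conditionally on $A$, yields
\[
-\tilde\E\log(C_pV)\le-(1-p)\log(1-p)+p\log(1-e^{-\beta/p})\le\gamma(\beta).
\]
By Lemma~\ref{lem:gamma},
\begin{equation}\label{eq:cap}
-(1-\epsilon)\tilde\E\log(C_pV)\le\gamma\bigl((1-\epsilon)\beta\bigr)\le\gamma(\Delta_\epsilon)+2\epsilon.
\end{equation}

\emph{Step 4: comparison with a competitor.} Let $f$ be $\epsilon$-robust with $a=\inf f>0$. Put $\lambda=a\sqrt\epsilon\le1/2$ and $h=(f-\lambda)/(1-\lambda)$. Then $h$ is $\epsilon$-robust and $\inf h>0$. We claim that, almost surely,
\begin{equation}\label{eq:point}
\log\frac f{F_{p,\lambda}}\le hV-1-\log(C_pV)+\epsilon+V\one_A.
\end{equation}
On $A$, use $f\le(1-\lambda)(h+1)$ and $F_{p,\lambda}\ge(1-\lambda)C_p$. The left side is then at most $\log((h+1)V)-\log(C_pV)$, and $\log y\le y-1$ gives the claim.

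Off $A$, put $\rho=\lambda/f\le\sqrt\epsilon$, so that $F_{p,\lambda}/f=\rho+(1-\rho)C_p/h$. By concavity of the logarithm and $C_pV\le1$,
\[
\log\frac f{F_{p,\lambda}}\le(1-\rho)\log\frac h{C_p}\le(1-\rho)\log(hV)-\log(C_pV).
\]
For every $y>0$,
\[
(1-\rho)\log y=(1-\rho)\log\frac y{1-\rho}+(1-\rho)\log(1-\rho)\le y-1+\rho^2.
\]
Since $\rho^2\le\epsilon$, this proves \eqref{eq:point}.

Now combine \eqref{eq:rup}, \eqref{eq:rlow} and \eqref{eq:point}, and then apply \eqref{eq:dual} and \eqref{eq:cap}:
\begin{align*}
r_\epsilon(f)-r_\epsilon(F_\epsilon)&\le(1-\epsilon)\tilde\E\log\frac f{F_{p,\lambda}}+\epsilon\log\frac a\lambda\\
&\le2\epsilon+\bigl(\gamma(\Delta_\epsilon)+2\epsilon\bigr)+\epsilon+2\epsilon+\frac\epsilon2\log\frac1\epsilon.
\end{align*}
Taking the supremum over $f$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:kappa}
Under the assumptions of Theorem~\ref{thm:upper},
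\[
K-r_\epsilon(F_\epsilon)\le\min\Bigl\{\kappa\Delta_\epsilon,\ \Delta_\epsilon+\frac1e\Bigr\}+\frac\epsilon2\log\frac1\epsilon+7\epsilon.
\]
Moreover, $r_\epsilon(F_\epsilon)\to K$ as $\epsilon\to0$. In particular, $L$ is asymptotically optimal.
\end{corollary}

\begin{proof}
The inequality follows from Lemma~\ref{lem:gamma}, so it remains to show that $\Delta_\epsilon\to0$. Take $p=\lambda=\sqrt\epsilon$ in \eqref{eq:F}. By \eqref{eq:osc},
\[
r_\epsilon^*\ge\E_{P_1}\log\min\{L,\epsilon^{-1/2}\}+2\log(1-\sqrt\epsilon)-\epsilon\log(1/\epsilon),
\]
and the right side tends to $K$ by monotone convergence.
\end{proof}

\begin{remark}\label{rem:SR}
The e-variable \eqref{eq:SR} does not have this property in general. Let $\Omega=\{0,\frac12,\frac32\}$, let $\cP_0$ consist of all laws with mean at most one, and let $P_1=(0,\frac14,\frac34)$. The e-variable $L(x)=x$ is the likelihood ratio of $P_1$ to the null law $(0,\frac12,\frac12)$. So $L$ is the numeraire, that law is the RIPr, and $K$ equals
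\begin{equation}\label{eq:K0}
K_0=\tfrac14\log\tfrac12+\tfrac34\log\tfrac32=0.1308\ldots.
\end{equation}
For small $\epsilon$, Huber's equations read $(1-\epsilon)(\frac34+\frac{c'}2)=1$ and $(1-\epsilon)(\frac12+\frac3{4c''})=1$. Hence $c'\to\frac12$ and $c''\to\frac32$. Under the null law $(\frac13,0,\frac23)$, the mean of $\bar L$ tends to $\frac76$. The growth rate of \eqref{eq:SR} is therefore at most $K_0-\log\frac76+o(1)$, which is below $-0.02$ for all small $\epsilon$. This is why \eqref{eq:F} shrinks towards one instead of clipping at $c'$.
\end{remark}

\section{The bound cannot be improved in the worst case}\label{sec:lower}

We first show that asymptotic optimality leaves little freedom in the choice of statistic.

\begin{lemma}\label{lem:order}
Let $\cP_1=\{P_1\}$ and $K<\infty$. If $T$ is asymptotically optimal, then there is a set of $P_1$-probability one on which $L(\omega)<L(\omega')$ implies $T(\omega)<T(\omega')$.
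\end{lemma}

\begin{proof}
There are e-variables $f_n=g_n(T)$ for $\cP_0$, with $g_n$ nondecreasing, such that $\E_{P_1}\log f_n\to K$. By \eqref{eq:num},
\[
\E_{P_1}\Bigl[\frac{f_n}L-1-\log\frac{f_n}L\Bigr]\le K-\E_{P_1}\log f_n\to0.
\]
The integrand is nonnegative, so along a subsequence $f_n\to L$ on a set of probability one. On that set, $T(\omega)\ge T(\omega')$ gives $f_n(\omega)\ge f_n(\omega')$ for all $n$, and hence $L(\omega)\ge L(\omega')$.
\end{proof}

Both constructions below use copies of sample points. The copies are rare under the alternative but common under a second null law, and $L$ takes almost the same value on a point and on its copy. An optimal robust e-variable can be small on the copies at little cost. A nondecreasing function of $L$ must then be small on the originals too.

\subsection{A matching lower bound on seven points}

For $\delta\ge6\epsilon$, put
\[
G(\epsilon,\delta)=\gamma(\delta)+\frac\epsilon2\log\frac1\epsilon-10\epsilon\log\frac{\min\{\delta,1\}}\epsilon.
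\]

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/36$ and $\delta\ge6\epsilon$. Each of the following holds for some problem on seven points with two null distributions, a simple alternative, $K<\infty$ and $\Delta_\epsilon\le\delta$.
\begin{enumerate}
\item[(a)] There are $R\in\cP_0^\epsilon$ and $Q\in\cP_1^\epsilon$ such that, for every $n$, every nonnegative function $M_n$ of $L(X_1),\dots,L(X_n)$ with $\E_{R^n}M_n\le1$ satisfies
\[
\frac1n\E_{Q^n}\log M_n\le r_\epsilon^*-G(\epsilon,\delta).
\]
\item[(b)] Every asymptotically optimal statistic $T$ satisfies $r_\epsilon^T\le r_\epsilon^*-G(\epsilon,\delta)$.
\end{enumerate}
\end{theorem}

Part (a) covers every test supermartingale or e-process computed from the numeraire values, even if it is only required to be valid under i.i.d.\ contamination.

\begin{proof}
\emph{Step 1: the problem.} Fix $p\in[\epsilon,1)$ and $x>1$, to be chosen in Step 5. Put
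\[
M=xp/\epsilon>1,\qquad\beta=p\log(1+x),\qquad t=\sqrt\epsilon/2\le1/12.
\]
For small $\sigma>0$ and $\tau\ge0$, define $L$ and two distributions $P,P'$ by
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|cccc|ccc}
&0&1&2&3&0'&1'&2'\\\hline
L&0&\frac12&\frac32&M&0&\frac{1+\tau}2&\frac{3(1+\tau)}2\\
P&p-\frac pM&\frac{1-p}2&\frac{1-p}2&\frac pM&0&0&0\\
P'&0&0&0&0&\frac{2t+\tau}{1+\tau}&\frac{1-6t}{2(1+\tau)}&\frac{1+2t}{2(1+\tau)}
\end{array}
\]
Then $\E_PL=\E_{P'}L=1$. Let $\cP_0=\{P,P'\}$, and let $P_1$ have density $L$ with respect to $(1-\sigma)P+\sigma P'$. Property \eqref{eq:num} holds, so $L$ is the numeraire. As $\sigma,\tau\to0$,
\begin{equation}\label{eq:Klim}
K\to(1-p)K_0+p\log(xp/\epsilon),
\end{equation}
with $K_0$ as in \eqref{eq:K0}.

\emph{Step 2: a good robust e-variable.} Let $m=M/(1+x)\ge1/2$. Define $f(1)=\frac12$, $f(2)=\frac32$ and $f(3)=m$, and let $f=\epsilon/(2p)$ at the other four points. Then $\min f=\epsilon/(2p)$ and $\max f\le\min\{m+1,\,3p/(2\epsilon)\}$. Also,
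\[
\E_{P'}f\le\E_Pf\le\frac\epsilon2+1-p+\frac p{1+x}=1+\frac\epsilon2-\epsilon m.
\]
By \eqref{eq:suf}, $f/(1+2\epsilon)$ is $\epsilon$-robust. By \eqref{eq:osc},
\[
r_\epsilon^*\ge\E_{P_1}\log f-2\epsilon-\epsilon\log(3p^2/\epsilon^2).
\]
Now $K-\E_{P_1}\log f\to\beta$ as $\sigma,\tau\to0$, and $2+\log3<4$. So for all small $\sigma,\tau$,
\begin{equation}\label{eq:Dup}
\Delta_\epsilon\le\beta+2\epsilon\log(p/\epsilon)+4\epsilon.
\end{equation}

\emph{Step 3: merging each point with its copy.} Let $\pi:\Omega\to\{0,1,2,3\}$ erase primes. Put
\[
Q=(1-\epsilon)P_1+\epsilon\delta_0,\qquad R=(1-\epsilon)P'+\epsilon\delta_3,\qquad d=\kl(\pi Q,\pi R)+\frac\sigma\epsilon\log\frac1\epsilon,
\]
where $\pi Q$ and $\pi R$ are the image laws. As $\sigma,\tau\to0$, the number $d$ tends to
\[
d_0=\epsilon\log\frac{\sqrt\epsilon}{1-\epsilon}+(1-\epsilon)\bigl[N+(1-p)\xi+p\log(1-\epsilon)\bigr],
\]
where
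\begin{align*}
N&=(1-p)K_0+(1-p)\log(1-p)+p\log(p/\epsilon)\ge-1/e,\\
\xi&=-\tfrac14\log(1-6t)-\tfrac34\log(1+2t)\le\tfrac14(6t+36t^2)+\tfrac34(-2t+2t^2)=\tfrac{21}8\epsilon.
\end{align*}
Since $-\log(1-\epsilon)\le1/35$,
\[
d_0\le N-\frac\epsilon2\log\frac1\epsilon+\Bigl(\frac1{35}+\frac1e+\frac{21}8\Bigr)\epsilon<N-\frac\epsilon2\log\frac1\epsilon+4\epsilon.
\]
By \eqref{eq:Klim}, $K-N$ tends to $p\log x-(1-p)\log(1-p)=\beta+\phi(\beta,p)$. Together with \eqref{eq:Dup}, this gives, for all small $\sigma,\tau$,
\begin{equation}\label{eq:gap}
r_\epsilon^*-d\ge\phi(\beta,p)+\frac\epsilon2\log\frac1\epsilon-2\epsilon\log\frac p\epsilon-8\epsilon.
\end{equation}

\emph{Step 4: the procedures in (a) and (b) have growth at most $d$.} For (a), take $\tau=0$. Then $L$ is a function of $\pi$, so $M_n$ is an e-variable for $(\pi R)^n$. Jensen's inequality gives $\E_{Q^n}\log M_n\le n\kl(\pi Q,\pi R)\le nd$.

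For (b), take $\tau>0$. Let $T$ be asymptotically optimal, and let $f=g(T)$ be $\epsilon$-robust with $g$ nondecreasing. Lemma~\ref{lem:order} gives $f(j')\ge f(j)$ for $j=1,2$. Since $d\ge0$, we may assume that $r_\epsilon(f)\ge0$. Then
\[
0\le r_\epsilon(f)\le(1-\epsilon)\E_{P_1}\log f+\epsilon\log\min f.
\]
As $\max f\le1/\epsilon$ by \eqref{eq:nec}, it follows that $\log(\max f/\min f)\le\epsilon^{-1}\log(1/\epsilon)$. Define $\bar f(0)=\min f$ and $\bar f(j)=f(j)$ for $j=1,2,3$. Then $\bar f\circ\pi\le f$, so $\E_{\pi R}\bar f\le1$. Since $P_1(\{1',2'\})=\sigma$ and $P_1(\{0,0'\})=0$,
\[
r_\epsilon(f)\le\E_{\pi Q}\log\bar f+\frac\sigma\epsilon\log\frac1\epsilon\le d.
\]

\emph{Step 5: choice of $p$ and $x$.} Put $\ell=\log(\min\{\delta,1\}/\epsilon)\ge\log6$, $\zeta=2\epsilon\ell+5\epsilon$ and $\beta_0=(\delta-\zeta)_+$.

If $\gamma(\beta_0)\ge\epsilon$, let $p$ maximize $\phi(\beta_0,\cdot)$ and let $x=e^{\beta_0/p}-1$, so that $\beta=\beta_0$. Lemma~\ref{lem:gamma} gives $p\ge\epsilon$, $x>1$ and $p\le\min\{\delta,1\}/\log2$. Hence $\log(p/\epsilon)\le\ell+\frac12$, and \eqref{eq:Dup} gives $\Delta_\epsilon\le\beta_0+\zeta=\delta$.

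If $\gamma(\beta_0)<\epsilon$, let $p=\epsilon$ and $x=2$. Then $\Delta_\epsilon\le(4+\log3)\epsilon\le\delta$, and
\[
\phi(\beta,p)\ge\epsilon\bigl(1-\epsilon-\log\tfrac32\bigr)>0>\gamma(\beta_0)-\epsilon.
\]

In both cases \eqref{eq:gap} gives $r_\epsilon^*-d\ge\gamma(\beta_0)+\frac\epsilon2\log\frac1\epsilon-2\epsilon\ell-9\epsilon$. By Lemma~\ref{lem:gamma}, $\gamma(\beta_0)\ge\gamma(\delta)-0.55\zeta$. Finally,
\[
0.55\zeta+2\epsilon\ell+9\epsilon=3.1\epsilon\ell+11.75\epsilon\le10\epsilon\ell,
\]
so $r_\epsilon^*-d\ge G(\epsilon,\delta)$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $W(\epsilon,\delta)$ be the supremum of $r_\epsilon^*-r_\epsilon^L$ over all problems with a simple alternative, $K<\infty$ and $\Delta_\epsilon\le\delta$. As $\epsilon\to0$, uniformly in $\delta\ge6\epsilon$,
\[
W(\epsilon,\delta)=(1+o(1))\Bigl(\gamma(\delta)+\frac\epsilon2\log\frac1\epsilon\Bigr).
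\]
\end{corollary}

\begin{proof}
Let $z=\min\{\delta,1\}/\epsilon\ge6$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, $W(\epsilon,\delta)$ differs from the main term by at most $10\epsilon\log z$. By Lemma~\ref{lem:gamma}, the main term is at least $\epsilon(\gamma(1)z+\frac12\log\frac1\epsilon)$. The ratio of these two bounds tends to zero uniformly in $z\ge6$.
\end{proof}

\subsection{One problem in which every statistic loses the factor \texorpdfstring{$\kappa$}{kappa}}

The preceding examples depend on $\epsilon$. The factor $\kappa$ also appears in the regime studied in \cite{SR}, where the problem is fixed and $\epsilon\to0$.

\begin{theorem}\label{thm:fixed}
There are a null and a simple alternative on a countable space, with $K<\infty$, and a sequence $\epsilon_k\to0$, such that every statistic $T$ satisfies
\[
\liminf_{k\to\infty}\frac{K-r_{\epsilon_k}^T}{K-r^*_{\epsilon_k}}\ge\kappa.
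\]
For $T=L$, the ratio converges to $\kappa$.
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Let $x=1/\theta$. For $k\ge1$, put $p_k=2^{-2^{k+1}}$ and $\epsilon_k=p_k^2=p_{k+1}$. Start with $S_0=\{o\}$ and $L(o)=1$. Obtain $S_k$ from $S_{k-1}$ by adding a new point $z_k$ and a new copy $s^{(k)}$ of every $s\in S_{k-1}$. Set
\[
L(z_k)=\frac x{p_k},\quad P_1(z_k)=p_k,\qquad L(s^{(k)})=(1+\epsilon_k)L(s),\quad P_1(s^{(k)})=\frac{\epsilon_k}{|S_{k-1}|}.
\]
The point $o$ receives the remaining $P_1$-mass, which is positive. By induction, $1\le L\le x/p_k$ on $S_k$ for $k\ge1$. Let $\Omega$ be $\bigcup_kS_k$ together with a point $*$, where $L(*)=P_1(*)=0$.

The null is $\{P^{(k)}:k\ge0\}$, where
\[
P^{(0)}(s)=\frac{P_1(s)}{L(s)}\quad(s\ne*),\qquad P^{(k)}(s^{(k)})=\frac{(1-2\epsilon_k)P_1(s)}{P_1(S_{k-1})L(s)}\quad(k\ge1,\ s\in S_{k-1}).
\]
Since $L\ge1$ off $*$, these masses sum to at most one, and each law puts its remaining mass on $*$. We have $\E_{P^{(0)}}L=1$ and $\E_{P^{(k)}}L=(1-2\epsilon_k)(1+\epsilon_k)\le1-\epsilon_k$. So $L=dP_1/dP^{(0)}$ is an e-variable, and it is the numeraire.

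Fix a large $k$. Write $p=p_k$, $\epsilon=p^2$, $S=S_{k-1}$ and $U=\Omega\setminus(S\cup\{z_k,*\})$. Then
\[
P_1(U)=2\sum_{j>k}p_j=O(p^2),\qquad0\le\E_{P_1}[\one_U\log L]\le2\sum_{j>k}p_j\log\frac x{p_j}=o(p).
\]
Hence $K$ is finite, and
\begin{equation}\label{eq:Kfix}
K=\E_{P_1}[\one_S\log L]+p\log(x/p)+o(p).
\end{equation}

\emph{Step 2: a good robust e-variable.} Let $C=L$ on $S\cup\{*\}$, let $C=1/2$ on $U$, and let $C(z_k)=L(z_k)/(1+x)$. Then $C\le L$. Since $L\le x/\sqrt p$ on $S$, the maximum of $C$ is at $z_k$ for large $k$, and $\epsilon\max C=px/(1+x)\le p$. The null means satisfy
\[
\E_{P^{(0)}}C\le1-\frac{px}{1+x},\qquad\E_{P^{(j)}}C\le1-\epsilon_j\le1-p\ \ (1\le j<k),\qquad\E_{P^{(j)}}C\le\frac12\ \ (j\ge k).
\]
So $C$ is $\epsilon$-robust by \eqref{eq:suf}. Applying \eqref{eq:osc} to $\epsilon+(1-\epsilon)C$ gives
\begin{equation}\label{eq:Dfix}
\Delta_\epsilon\le p\log(1+x)+o(p).
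\end{equation}

\emph{Step 3: asymptotically optimal statistics.} Let $T$ be asymptotically optimal, and let $f=g(T)$ be $\epsilon$-robust with $g$ nondecreasing. By Lemma~\ref{lem:order}, $f(s^{(k)})\ge f(s)$ for all $s\in S$. Put
\[
q=1-P_1(S)=p+O(p^2),\qquad c=\frac{(1-\epsilon)(1-2\epsilon)}{1-q}.
\]
Using $P^{(k)}$ in \eqref{eq:nec} gives $c\,\E_{P_1}[\one_Sf/L]+\epsilon\sup f\le1$. Hence the variable that equals $cf/L$ on $S$ and $\epsilon f/q$ off $S$ has $P_1$-mean at most one. By Jensen's inequality,
\begin{align*}
r_\epsilon(f)\le\E_{P_1}\log f&\le\E_{P_1}[\one_S\log L]-(1-q)\log c+q\log(q/\epsilon)\\
&=\E_{P_1}[\one_S\log L]-p+p\log(1/p)+o(p),
\end{align*}
where the error does not depend on $f$. Equation \eqref{eq:theta} is equivalent to $1+\log x=\kappa\log(1+x)$. So \eqref{eq:Kfix} gives
\begin{equation}\label{eq:Tfix}
K-r_\epsilon^T\ge\kappa\,p\log(1+x)-o(p).
\end{equation}

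\emph{Step 4: conclusion.} By Corollary~\ref{cor:kappa}, inequality \eqref{eq:Tfix} applies to $T=L$, and $K-r_\epsilon^L\le\kappa\Delta_\epsilon+o(p)$. Together with \eqref{eq:Dfix}, this shows that $\Delta_\epsilon\sim p\log(1+x)$ and that the ratio for $L$ tends to $\kappa$. The claim for asymptotically optimal $T$ now follows from \eqref{eq:Tfix}. For any other $T$, the numerator stays bounded away from zero, so the ratio tends to infinity.
\end{proof}

\begin{remark}
The sequence $\epsilon_k$ is the same for all $T$. The lower bound therefore still holds if one keeps any finite list of statistics and transforms the best one for each $\epsilon$.
\end{remark}

\section{For a composite alternative, every statistic can fail}\label{sec:alt}

For a composite alternative, the analogue of the numeraire is a GROW e-variable, meaning one that attains $K=r_0^*$. When an LFD pair exists, clipping this e-variable is exactly optimal \cite{SR}. Without one, even the convergence in Corollary~\ref{cor:kappa} can fail.

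\begin{theorem}\label{thm:alt}
There are a simple null and a countable alternative, with a GROW e-variable $L$ and $K=1/2$, such that:
\begin{enumerate}
\item[(a)] $r_\epsilon^*\to1/2$ as $\epsilon\to0$;
\item[(b)] for every $\epsilon>0$, every level-$\alpha$ test of $\cP_0^\epsilon$ based on $L(X_1),L(X_2),\dots$ has power at most $\alpha$ against i.i.d.\ data from some member of $\cP_1$;
\item[(c)] no statistic is asymptotically optimal.
\end{enumerate}
\end{theorem}

\begin{proof}
An observation is a pair $(I,Z)\in\{1,2,\dots\}\times\mathbb R$. Let $\nu(k)=2^{-k}$ and $P_0=\nu\otimes N(0,1)$. The alternative consists of $Q_0=\nu\otimes N(1,1)$ and
\[
Q_k=\delta_k\otimes\mu_k,\qquad\mu_k=\Bigl(1-\frac1k\Bigr)N(0,1)+\frac1kN(k,1),\qquad k\ge1.
\]
Let $L=e^{Z-1/2}=dQ_0/dP_0$. Then $\E_{Q_k}\log L=1/2$ for all $k\ge0$, and no e-variable does better under $Q_0$. So $L$ is GROW and $K=1/2$.

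(a) Fix $\eta\in(0,1/2)$ and an integer $m$ with $\eta2^m\ge e^{1/2}$. For $c>0$,
\[
f=\eta+\eta2^m\one\{I>m\}+(1-2\eta)\min\{L,c\}
\]
is an e-variable for $P_0$ that is bounded above and away from zero. For $k>m$, we have $\log f\ge1/2$ almost surely under $Q_k$. For the finitely many $k\le m$, monotone convergence gives $\E_{Q_k}\log f\ge\frac12+\log(1-2\eta)-\eta$ once $c$ is large. Applying \eqref{eq:suf} and \eqref{eq:osc} to $f/(1+\epsilon\sup f)$ shows that $\liminf_{\epsilon\to0}r^*_\epsilon\ge\frac12+\log(1-2\eta)-\eta$. Now let $\eta\to0$.

(b) For $k\ge1/\epsilon$, the distribution $R_k=\nu\otimes\mu_k$ lies in $\cP_0^\epsilon$. The law of $Z$, and hence that of $L$, is the same under $R_k$ and $Q_k$.

(c) Suppose that $T$ is asymptotically optimal. Then it is also asymptotically optimal against the simple alternative $Q_0$. By Lemma~\ref{lem:order}, there is a set $\Omega'$ of $Q_0$-probability one on which $Z(\omega)<Z(\omega')$ implies $T(\omega)<T(\omega')$. Let $\epsilon>0$, let $f=g(T)$ be $\epsilon$-robust with $g$ nondecreasing, and put
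\[
\psi(z)=\sup\{f(\omega):\omega\in\Omega',\ Z(\omega)<z\}.
\]
The function $\psi$ is bounded and nondecreasing, and $\psi(Z)\le f\le\psi(Z+)$ on $\Omega'$. It has at most countably many jumps, so $f=\psi(Z)$ almost surely under $Q_0$. The same holds under $Q_k$ and $R_k$, which are absolutely continuous with respect to $Q_0$. For $k\ge1/\epsilon$ we obtain $\E_{Q_k}f=\E_{R_k}f\le1$, and so $r_\epsilon(f)\le0$. Thus $r_\epsilon^T=0$ for all $\epsilon>0$, a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thm:alt} concerns growth in the worst case over the alternative. It does not restrict plug-in or mixture methods, such as the plug-in method of \cite{SR}, when they are judged separately at each alternative.
\end{remark}

\section{Conclusion}\label{sec:conc}

Against a simple alternative with finite growth rate, Huber's idea of transforming the statistic that is optimal for clean data remains nearly optimal for every composite null. Over problems whose unavoidable loss is at most $\delta\ge6\epsilon$, its worst-case shortfall is $\gamma(\delta)+\frac\epsilon2\log\frac1\epsilon$ to first order as $\epsilon\to0$. The two-parameter rule \eqref{eq:F} attains this bound. A uniformly better guarantee is not available from the numeraire values alone, or from nondecreasing transformations of any one statistic. For worst-case growth over composite alternatives, further assumptions are needed. It would be useful to find conditions weaker than the existence of an LFD pair under which a bound like Theorem~\ref{thm:upper} holds there.

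\appendix
\section{Mathematical details}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Let $s(u)=\log(1+u)+u\log(1+1/u)$. Since $s'(u)=\log(1+1/u)$, the function $s$ increases from $0$ to $\infty$. So \eqref{eq:theta} has a unique root, and $s(0.55)>1$ gives $\theta<0.55$.

Fix $\delta>0$ and substitute $u=1/(e^{\delta/p}-1)$. Then $\delta=p\log(1+1/u)$, and
\[
\phi(\delta,p)=-p\log(1+u)-(1-p)\log(1-p),\qquad\frac{\partial\phi}{\partial p}=1+\log(1-p)-s(u).
\]
As $p\to0$, $\phi$ tends to $0$ and its derivative tends to $1$. As $p\to1$, the derivative tends to $-\infty$. So the maximum is positive and is attained in $(0,1)$. At the maximizer $s(u)<1$, hence $u<1$, which means $p<\delta/\log2$. Also, $\phi\le-(1-p)\log(1-p)\le\min\{p,1/e\}$. Taking $p=1-1/e$ shows that $\gamma(\delta)\to1/e$ as $\delta\to\infty$.

The function $u\mapsto\log(1+u)+\theta\log(1+1/u)$ has derivative $(u-\theta)/(u(1+u))$, so its minimum is $s(\theta)=1$. Therefore
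\[
\phi(\delta,p)\le p\bigl(1-\log(1+u)\bigr)\le\theta p\log(1+1/u)=\theta\delta.
\]
For small $\delta$, the choice $p=\delta/\log(1+1/\theta)$ gives $u=\theta$ and $\phi=\theta\delta-O(\delta^2)$. Hence $\gamma(\delta)/\delta\to\theta$.

Finally, $p\log(1-e^{-\delta/p})$ is the perspective of the concave increasing function $w\mapsto\log(1-e^{-w})$. So $\phi$ is jointly concave and is increasing in $\delta$. Maximizing over $p$ gives a concave nondecreasing function on $(0,\infty)$, which is continuous at zero by the bound above. A concave function on $[0,\infty)$ that vanishes at zero is subadditive.
\end{proof}

\end{document}
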